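# The exact limit of uniform calibration from interval-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many clinical events are only known to have occurred between two visits. Calibrating a predictive model from such data, at all confidence levels at once, requires estimating the distribution function of its scores in supremum norm. We determine how well this can be done when the visits may be designed. Each of $n$ patients has $d$ event times, each examined $K\ge2$ times. The scores have a density within $r$ of the uniform one, where $r$ is bounded and $r\sqrt n\to\infty$. We prove that every estimator, under every adaptive design, has worst-case error at least

$$(1-o(1))\,c_d\,\frac{\{\log (r\sqrt n)\}^{d+1/2}}{\sqrt{(K-1)^d\,n}},$$

with an explicit constant $c_d$. For fixed $K$, a non-adaptive design attains this bound within a factor $\sqrt{1+r}$, so the constant is exact in every dimension when $r\to0$. For $d=1$ a two-stage design removes the factor. In particular, over score densities bounded by a fixed $W>1$, the optimal error is asymptotic to $(\log n)^{3/2}/(2\pi\sqrt{(K-1)n})$.

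## 1 Introduction

The onset of a chronic disease is rarely seen as it happens. A patient is free of it at one visit and has it at the next, and several conditions are often followed together. Predictive regions for these event times must therefore be calibrated without observing any of them.

García Meixide, Kosorok and Matabuena (2024) address this problem with the algorithm `uncervals`. A fitted model turns each event time into a score $\Phi\in[0,1]$ and each censoring interval into an interval of scores. Their *interval measure* is the average of the uniform laws on these intervals. Its distribution function $\mathbb I_n$ stands in for the distribution function $G$ of $\Phi$. For scores computed from the true model, their Donsker theorem gives $\|\mathbb I_n-G\|_\infty=O_P(n^{-1/2})$. For a model with error $r$, they state a coverage error of order $\max\{r^{2/3},n^{-1/2}\}$. As future work they propose multivariate interval data, and tolerance regions based on the Donsker property.

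We ask how much of the uniform root-$n$ accuracy can be kept when the model is inexact. To find the limit of all possible improvements, we allow any estimator and let the statistician schedule the visits. Throughout, $r$ bounds the error of the score density, with $r=O(1)$ and $r\sqrt n\to\infty$. We make three contributions.

1. **A lower bound for all designs.** With $K$ visits per event, no method beats the bound in the abstract, even if each visit is scheduled using all results so far (Theorem 1). For fixed $K$, uniform root-$n$ accuracy is thus impossible unless the model already has that accuracy.
2. **A matching construction.** For fixed $K$, visits with random gaps on many scales and a Fourier reweighting of the interval measure attain the bound within $\sqrt{1+r}$ (Theorem 2). For one event time, two stages attain it exactly (Theorem 3).
3. **Predictive bounds.** For one event time, fixed $K$ and scores independent of the covariates, the same quantity is the optimal conditional coverage error of lower predictive bounds, taken over all levels (Corollary 1).

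### 1.1 Paper structure

Section 1.2 reviews earlier work. Section 2 gives the model, the algorithm and the theorems, and Section 3 discusses their limitations. Proofs are in the appendices.

### 1.2 Related work

Candès, Lei and Ren (2023) construct conformal lower predictive bounds under right censoring. Liu, de Paula and Tamer (2025) treat interval outcomes by covering the whole interval, with no assumption on the censoring.

Classical lower bounds for interval censoring fix the law of the visits. The pointwise rate is $n^{-1/3}$ for one visit (Groeneboom and Wellner, 1992). It is $(n\log n)^{-1/3}$ for two visits whose joint density is regular and positive on the diagonal (Birgé, 1999; Groeneboom and Ketelaars, 2011; Polyanskiy and Wu, 2019). Okoroafor et al. (2023) show that a cube-root barrier remains with one adaptive threshold query per subject.

The closest results concern other restrictions on information. Barnes, Han and Özgür (2020) obtain lower bounds for quantized samples from the trace of the Fisher information, and our trace bound follows their idea. Liu, Chang and Hu (2026) use an information budget to find rates for locally private estimation of a distribution function. In private continual counting, the optimal sup-norm error has order $\log^{3/2}$ of the horizon, up to constants (Bairaktari, Dahl and Larsen, 2026; Harrison and Leeman, 2026). The factors $1/\pi$ and $\log^d$ are familiar from factorization norms (Henzinger, Upadhyay and Upadhyay, 2023; Matoušek, Nikolov and Talwar, 2020). We know of no earlier exact sup-norm constant over all visit designs, in any dimension.

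Our proofs borrow several other ideas. Averaging over a symmetry group is classical in optimal design (Kiefer, 1959). Concave majorants and multiscale second moments come from generalized random energy models (Derrida, 1985; Bolthausen and Kistler, 2006; Kistler, 2015). The frequency cutoff is that of Smolyak (1963).

## 2 Uniform calibration for interval-censored targets

### 2.1 Setup and notation

A patient has covariates $X$ and event times $T=(T_1,\dots,T_d)$. A first data split provides fitted conditional distribution functions $\hat F_j(\cdot,x)$. We treat them as fixed, and assume that each is an increasing bijection from $(0,\infty)$ to $(0,1)$. The score $\Phi$ has coordinates $\Phi_j=\hat F_j(T_j,X)$ and distribution function $G$. The calibration split consists of $n$ independent patients.

Fix any covariate law. Let $\mathcal P(r)$ be the class of laws of $(X,T)$ under which $\Phi$ has a density $g$ with $\|g-1\|_\infty\le r$. For $r\ge1$ this only says $g\le1+r$. For $d\ge2$, a small $r$ also makes the coordinates of $\Phi$ nearly independent. Let $\mathcal P_0(r)$ be the subclass in which $\Phi$ is independent of $X$.

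**Assumption A.** The dimension $d$ is fixed, $r=r_n$ is bounded, and $\lambda:=\log(r\sqrt n)\to\infty$.

**Definition 1.** In a *$K$-visit design*, each event of each patient is examined at $K$ nondecreasing times in $[0,\infty]$. An examination reveals whether the event has occurred. Examinations are made one at a time. The patient, event and time of the next one may depend on all covariates, all earlier results and external randomness.

Such censoring is noninformative, because the schedule depends on the event times only through results already observed. Estimators may use the whole record and further randomness.

To define the constant, let $\Delta=\{z\in[0,\infty)^d:\sum_jz_j\le1\}$ and $v(a)=\operatorname{vol}(\Delta\cap[0,a]^d)$. Let $q$ be the right derivative of the least concave majorant of $v$ on $[0,1]$. Put

$$A=\int_0^1q^{2/3},\qquad c_d=\frac{\sqrt{2d}\,A^{3/2}}{\pi^d},\qquad \kappa=(K-1)^d,\qquad R_n=c_d\,\frac{\lambda^{d+1/2}}{\sqrt{\kappa n}} .$$

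For $d=1$ we have $q=1$. For $d=2$ we have $q(a)=2-2\max(a,2^{-1/2})$. Hence

$$c_1=\frac{\sqrt2}{\pi},\qquad c_2=\frac{4-2\sqrt2}{\pi^2}\Big(\frac{3+\sqrt2}{5}\Big)^{3/2}.$$

Write $e(y)=e^{2\pi iy}$, $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$ and $\langle k\rangle=\max(1,|k|)$. Our algorithm takes an integer $m$ and a number $\tau\in(0,1)$, and regards $\tau\Phi$ as a point of the torus $(\mathbb R/\mathbb Z)^d$. It has three ingredients.

*The law of the gaps.* For $1\le b\le m$ let $q_b=q((b-1)/m)$ and $\Delta_b=\{z\in\Delta:(b-1)/m<\max_jz_j\le b/m\}$, with the origin added to $\Delta_1$. Let $p$ be the probability density on $\Delta$ proportional to $q_b^{-1/3}$ on $\Delta_b$.

*Periodic indicators.* Fix a smooth $1$-periodic function $\iota$ with $\iota(\phi)=\phi$ on $[0,\tau]$. With $\{\cdot\}$ the fractional part, write

$$1+t-\{t-\phi\}-\iota(\phi)=\sum_{k\in\mathbb Z}f_k(t)\,e(-k\phi)\tag{1}$$

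as a Fourier series in $\phi$. The left side equals $1\{\phi\le t\}$ for $t,\phi\in[0,\tau]$. For $k\in\mathbb Z^d$ put $f_k(t)=\prod_jf_{k_j}(t_j)$.

*A frequency cutoff.* Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. Put $\beta_0=\chi$ and $\beta_l(k)=\chi(2^{-l}k)-\chi(2^{1-l}k)$ for $l\ge1$. Let

$$M_k=\sum_{l_1+\dots+l_d\le\log_2(e^\lambda/\lambda)}\ \prod_j\beta_{l_j}(k_j)\in[0,1].$$

**Algorithm 1.**

1. Independently for each patient, draw $z\sim p$ and $s\sim\operatorname{Uniform}[0,1]^d$. Set $h_j=e^{-\lambda z_j}/K$.
2. Examine event $j$ when $\tau\hat F_j(\cdot,X)$ reaches the points $s_j+ih_j\bmod1$, $0\le i<K$. Points in $[\tau,1)$ need no visit. The products of the arcs $(s_j+(i-1)h_j,s_j+ih_j]$, $1\le i<K$, are $\kappa$ disjoint boxes. The results show which of them, if any, contains $\tau\Phi$.
3. If one does and its centre is $y$, set $\xi_k=e(-k\cdot y)\prod_j\operatorname{sinc}(k_jh_j)$. Otherwise set $\xi_k=0$. Let $\bar\xi_k$ be the average over patients.
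4. Let $D_k=\kappa\,\mathbb E\prod_jh_j\operatorname{sinc}^2(k_jh_j)$, and let $g_k^0$ be the mean of $e(-k\cdot\phi)$ over $\phi\in[0,\tau]^d$. Output

$$\hat G(t/\tau)=\prod_j\frac{t_j}\tau+\sum_kM_kf_k(t)\Big(\frac{\bar\xi_k}{D_k}-g^0_k\Big),\qquad t\in[0,\tau]^d .$$

The $\bar\xi_k$ are the Fourier coefficients of the interval measure built from the small boxes alone. Dividing by $D_k$ undoes the attenuation caused by censoring.

### 2.2 Statistical theory: the optimal constant

#### 2.2.1 Lower bound

**Theorem 1.** *Let Assumption A hold and let $K=K_n\ge2$ be arbitrary. For every $\varepsilon>0$ and every sequence of $K$-visit designs and estimators,*

$$\inf_{\mathcal P_0(r)}\mathbb P\big(\|\hat G-G\|_\infty\le(1-\varepsilon)R_n\big)\to0 .$$

Thus a band of half-width $(1-\varepsilon)R_n$ has worst-case confidence level tending to zero. When $d=1$ and $r=n^{-\beta}$ with $0\le\beta<1/2$, uniform root-$n$ accuracy requires at least a constant times $(\log n)^3$ visits.

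The number of visits bounds only the trace of the information matrix, and an adaptive design can spread that trace unevenly. The next result reduces the problem to a stationary Gaussian field, with no normal approximation of the posterior. We write $\gamma_H$ for the centred Gaussian law with covariance $H^{-1}$.

**Proposition 1.** *Let $\mu$ be a probability measure on a Euclidean space with positive density $e^{-V}$. Let $H$ be positive definite, with $\frac12\langle\theta,H\theta\rangle-V(\theta)$ convex. Suppose that a compact group of orthogonal maps $O$ preserves a norm $\|\cdot\|$, and let $\bar H$ be the Haar average of $O^\top HO$. Then every compact convex set $\mathcal A$ of $\|\cdot\|$-diameter at most $2\rho$ satisfies*

$$\mu(\mathcal A)\le\gamma_{\bar H}(\|\theta\|\le\rho).$$

A point $z\in\Delta$ represents the frequencies $|k_j|\approx e^{\lambda z_j}$. The following function describes how the maximum of the field is shared among these scales.

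**Lemma 1.** *The function $w(z)=d/q(\max_jz_j)$ on $\Delta$ satisfies $\int_\Delta w^{1/3}=d^{1/3}A$ and*

$$\int_{\Delta\cap\prod_j[0,a_j]}w\le a_1+\dots+a_d\qquad\text{for all }a\in[0,1]^d.$$

#### 2.2.2 Attainability

**Theorem 2.** *Let Assumption A hold and fix $K\ge2$. For every $\varepsilon>0$ there are $m$ and $\tau$ for which Algorithm 1 satisfies*

$$\sup_{\mathcal P(r)}\mathbb P\big(\|\hat G-G\|_\infty>(1+\varepsilon)\sqrt{1+r}\,R_n\big)\to0 .$$

When $r\to0$, adaptivity therefore brings no first-order gain.

**Theorem 3.** *Let Assumption A hold with $d=1$, and fix $K\ge2$. For every $\varepsilon>0$ there are a two-stage $K$-visit design and an estimator with*

$$\sup_{\mathcal P(r)}\mathbb P\big(\|\hat G-G\|_\infty>(1+\varepsilon)R_n\big)\to0 .$$

For $d=1$ and fixed $r>0$ we have $R_n\sim(\log n)^{3/2}/(2\pi\sqrt{(K-1)n})$, whatever $r$ is. The class $\{g\le W\}$ lies between $\mathcal P(W-1)$ and $\mathcal P(W)$, so for $W>1$ it has this optimal error too.

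#### 2.2.3 Predictive bounds

Let $d=1$. For lower predictive bounds $\hat L_{1-\alpha}(\cdot)$ and a new patient $(X,T)$, define

$$\mathrm{err}=\sup_{0<\alpha<1}\big|\mathbb P\big(T\ge\hat L_{1-\alpha}(X)\mid \text{data},X\big)-(1-\alpha)\big|,$$

where the data include any randomization.

**Corollary 1.** *Let Assumption A hold with $d=1$, and fix $K\ge2$ and $\varepsilon>0$.*

*(i) All $K$-visit designs and all bounds satisfy $\inf_{\mathcal P_0(r)}\mathbb P(\mathrm{err}\le(1-\varepsilon)R_n)\to0$.*

*(ii) Some $K$-visit design and bounds satisfy $\sup_{\mathcal P_0(r)}\mathbb P(\mathrm{err}>(1+\varepsilon)R_n)\to0$. This also holds over $\mathcal P(r)$ if coverage is averaged over $X$.*

**Remark 1.** For $d\ge2$, the coverage of a joint lower bound is a value of the survival function of $\Phi$. Theorems 1 and 2 also hold for that function. The alternatives in Appendix C perturb it by $(-1)^d$ times the perturbation of $G$, and Algorithm 1 can be applied to $1-\Phi$.

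### 2.3 Technical considerations

For $d=1$, a law in $\mathcal P_0(r)$ has conditional distribution function $G(\hat F_1(t,x))$, which is uniformly within $r$ of $\hat F_1$. The lower bound therefore applies under the rate assumption of García Meixide et al. (2024). The upper bounds use our density assumption and designed visits.

The loss covers all levels at once. For one level fixed in advance, visits can be concentrated near the corresponding quantile, as in Robbins and Monro (1951), and we claim no lower bound for that problem.

For $d\ge2$, Algorithm 1 gives each event its own schedule. Theorem 1 also covers a common schedule.

## 3 Discussion

With a fixed number of visits, the uniform root-$n$ behaviour of the interval process cannot be extended to models with error $r\gg n^{-1/2}$ by any change of estimator or design. Designed visits do reduce the dependence on $r$ from a power to a logarithm.

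For $d\ge2$ and $r$ bounded away from zero, we determine the constant only within the factor $\sqrt{1+r}$. The results are asymptotic, and the design uses gaps as short as a constant times $1/(r\sqrt n)$ on the score scale. Its performance at clinical sample sizes remains to be studied.

## A Proof of Lemma 1

The function $v$ is Lipschitz and strictly increasing, and it meets its concave majorant at $0$ and $1$. So $q$ is bounded and positive on $[0,1)$. Where the two functions agree, $v'=q$ almost everywhere. On each remaining interval, $q$ is constant and the functions agree at both ends. Hence, for every $\varphi\ge0$,

$$\int_0^a\varphi(q)\,v'\le\int_0^a\varphi(q)\,q,\qquad\text{with equality at }a=1.\tag{2}$$

Under Lebesgue measure on $\Delta$, $\max_jz_j$ has density $v'$. Taking $\varphi(q)=q^{-1/3}$ gives the first claim. Taking $\varphi(q)=1/q$ gives the second when $a_1=\dots=a_d$.

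In general, let $\Psi(a)=\sum_ja_j-\int_{\Delta\cap\prod_j[0,a_j]}w$. This function is continuous and symmetric, and

$$\Psi(a\vee a')+\Psi(a\wedge a')\le\Psi(a)+\Psi(a').$$

Its set of minimizers is therefore closed under permutations and coordinatewise maxima. So that set contains a point with equal coordinates, and there $\Psi\ge0$. ∎

## B Proof of Proposition 1

We use three published results.

* **Hargé (2004).** If $\gamma$ is a centred Gaussian law, $\mathcal B$ is convex with $\int_{\mathcal B}\theta\,d\gamma=0$, and $f$ is convex and integrable, then $\int_{\mathcal B}f\,d\gamma\le\gamma(\mathcal B)\int f\,d\gamma$.
* **Cordero-Erausquin, Fradelizi and Maurey (2004).** If $\mathcal C$ is symmetric and convex, then $(t_1,\dots,t_N)\mapsto\gamma_I(\operatorname{diag}(e^{t_1},\dots,e^{t_N})\mathcal C)$ is log-concave.
* **Anderson (1955).** For such $\mathcal C$, $\gamma_H(\mathcal C)$ is nondecreasing in $H$ for the positive semidefinite order.

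Let $\mathcal C=\{\|\theta\|\le\rho\}$. We may assume that $\mathcal A$ has positive volume. Choose $y$ to maximize $\gamma_H(\mathcal A-y)$, and put $\mathcal B=\mathcal A-y$. The gradient in $y$ vanishes, which gives $\int_{\mathcal B}\theta\,d\gamma_H=0$.

The translate of $\mu$ by $-y$ has a log-convex, hence convex, density with respect to $\gamma_H$. Hargé's inequality and the log-concavity of $\gamma_H$ give

$$\mu(\mathcal A)\le\gamma_H(\mathcal B)=\sqrt{\gamma_H(\mathcal B)\gamma_H(-\mathcal B)}\le\gamma_H\big(\tfrac12(\mathcal B-\mathcal B)\big)\le\gamma_H(\mathcal C).$$

Next we show that $\log\gamma_H(\mathcal C)$ is concave in $H$. A linear change of variables turns two given positive definite matrices into $I$ and a diagonal matrix $D$, and keeps $\mathcal C$ symmetric and convex. Since $(1-s)I+sD\succeq D^s$ for $s\in[0,1]$, the other two results give

$$\gamma_{(1-s)I+sD}(\mathcal C)\ge\gamma_I(D^{s/2}\mathcal C)\ge\gamma_I(\mathcal C)^{1-s}\gamma_D(\mathcal C)^s .$$

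Finally, $\gamma_{O^\top HO}(\mathcal C)=\gamma_H(\mathcal C)$ for each $O$ in the group. Jensen's inequality yields $\gamma_H(\mathcal C)\le\gamma_{\bar H}(\mathcal C)$. ∎

## C Proof of Theorem 1

Here and in Appendix D we use a consequence of Bernstein's inequality for derivatives.

**Grid bound.** The supremum norm of a real trigonometric polynomial of degree at most $N\ge1$ in each variable is at most $(1-1/\lambda)^{-1}$ times its largest modulus on a fixed grid of at most $(C\lambda N)^d$ points.

Fix $\delta,\eta\in(0,1/4)$ and an integer $m>2d$. Constants and $o(\cdot)$ terms depend only on these, on $d$ and on the sequence $r$. Put $B=\kappa n$ and $\ell=\lambda/m$.

Let $\mathcal N=\{\nu\in\mathbb N^d:\nu_j\ge2,\ |\nu|\le m-1\}$, where $|\nu|=\sum_j\nu_j$. For $\nu\in\mathcal N$ define

$$Q_\nu=\prod_j\Big(\frac{\nu_j-1}m,\frac{\nu_j}m\Big],\qquad\mathcal K_\nu=\{k\in\mathbb Z^d:e^{(\nu_j-1)\ell}<|k_j|\le e^{\nu_j\ell}\text{ for all }j\}.$$

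Let $Q\subset\Delta$ and $\mathcal K$ be their unions. The parameter $\theta$ ranges over the real Euclidean space $\{\theta\in\mathbb C^{\mathcal K}:\theta_{-k}=\bar\theta_k\}$, with $|\theta|^2=\sum_k|\theta_k|^2$. Define a real field on the torus and a diagonal operator $P$ by

$$Z_\theta(t)=\sum_{k\in\mathcal K}\frac{\theta_k\,e(k\cdot t)}{\prod_j2\pi ik_j},\qquad P_k=\frac{\delta B}{\lambda^d\prod_j2|k_j|}.$$

We have $\sum_{k\in\mathcal K_\nu}\prod_j(2|k_j|)^{-1}\sim\ell^d$. For large $n$ the same sum over $\mathcal K$ is therefore at most $\lambda^d$, and $\operatorname{tr}P\le\delta B$.

### C.1 Stationary fields with a trace constraint

**Lemma 2.** *Let*

$$\rho=\bigg\{\frac{\sqrt2\,(\int_Qw^{1/3})^{3/2}}{\pi^d\sqrt{1+2\delta}}-\frac{5d}{\sqrt{\delta m}}\bigg\}\frac{\lambda^{d+1/2}}{\sqrt B}.$$

*Then $\gamma_H(\|Z_\theta\|_\infty\le\rho)\to0$, uniformly over diagonal $H$ with $H_k=H_{-k}\ge P_k$ and $\sum_kH_k\le(1+2\delta)B$.*

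*Proof.* The parts $Z_\nu$ of the field with frequencies in $\mathcal K_\nu$ are independent and stationary. Put $v_k=H_k^{-1}\prod_j(2\pi k_j)^{-2}$, and

$$V_\nu=\sum_{\mathcal K_\nu}v_k=\operatorname{Var}Z_\nu(t),\qquad B_\nu=\sum_{\mathcal K_\nu}H_k,\qquad w_\nu=\int_{Q_\nu}w .$$

By Cauchy–Schwarz, $V_\nu\ge(1-o(1))(\ell/\pi)^{2d}/B_\nu$. Hölder's inequality gives

$$\sum_\nu\sqrt{w_\nu/B_\nu}\ge\Big(\sum_\nu w_\nu^{1/3}\Big)^{3/2}\Big(\sum_\nu B_\nu\Big)^{-1/2},\qquad w_\nu^{1/3}\ge m^{2d/3}\int_{Q_\nu}w^{1/3}.$$

Therefore

$$\rho_0:=\sum_\nu\sqrt{2\lambda w_\nu V_\nu}\ \ge\ (1-o(1))\,\frac{\sqrt2\,(\int_Qw^{1/3})^{3/2}}{\pi^d\sqrt{1+2\delta}}\,\frac{\lambda^{d+1/2}}{\sqrt B}.\tag{3}$$

*Large correlations are rare.* Let $C_\nu(s)=V_\nu^{-1}\sum_{\mathcal K_\nu}v_ke(k\cdot s)$ be the correlation function of $Z_\nu$, and let $S_\nu=\{s:|C_\nu(s)|>1/\lambda\}$. Parseval's identity, $H_k\ge P_k$ and the lower bound on $V_\nu$ give

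$$\int C_\nu^2\le\frac{\max_{\mathcal K_\nu}v_k}{V_\nu}\le e^{-(|\nu|-d)\ell+o(\lambda)} .$$

Divide the torus into equal boxes with sides $1/\lceil4\pi d\lambda e^{\nu_j\ell}\rceil$. Since $|\partial_jC_\nu|\le2\pi e^{\nu_j\ell}$, we have $|C_\nu|\ge1/(2\lambda)$ throughout any box that meets $S_\nu$. There are thus at most $e^{d\ell+o(\lambda)}$ such boxes. The projection of $S_\nu$ on coordinate $j$ consequently has measure at most $e^{(d-\nu_j)\ell+o(\lambda)}$.

For nonempty $\mathcal J\subset\mathcal N$, put $a_j=\max_{\nu\in\mathcal J}\nu_j/m$. A set lies in the product of its projections, so

$$\operatorname{vol}\Big(\bigcap_{\nu\in\mathcal J}S_\nu\Big)\le e^{d^2\ell-\lambda\sum_ja_j+o(\lambda)}\le\exp\Big(d^2\ell-\lambda\sum_{\nu\in\mathcal J}w_\nu+o(\lambda)\Big).\tag{4}$$

The last step is Lemma 1. The final bound also holds for empty $\mathcal J$.

*Second moment.* Let $Y$ be the volume of the set of $t$ at which $Z_\nu(t)\ge\sqrt{2\lambda w_\nu V_\nu}$ for every $\nu$. Then $\mathbb EY=\exp(-\lambda\sum_\nu w_\nu+o(\lambda))$.

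The probability that the $\nu$-th inequality holds at both $t$ and $t+s$ is always at most $e^{-\lambda w_\nu}$. If $s\notin S_\nu$, adding the two variables bounds it by $e^{-2\lambda w_\nu/(1+1/\lambda)}$. Split the integral over $s$ according to $\mathcal J=\{\nu:s\in S_\nu\}$, which has a bounded number of possible values. By (4),

$$\mathbb EY^2\le(\mathbb EY)^2e^{d^2\ell+o(\lambda)} .$$

Hence $\mathbb P(\|Z_\theta\|_\infty\ge\rho_0)\ge\mathbb P(Y>0)\ge e^{-d^2\ell-o(\lambda)}$.

*Concentration.* Since $H_k\ge P_k$, the field has variance at most $\lambda^{2d}/(\delta B)$. Put $y=2d\lambda^{d+1/2}/\sqrt{\delta mB}$. By Gaussian concentration, $\|Z_\theta\|_\infty$ differs from its mean by at least $y$ with probability at most $2e^{-2d^2\ell}$. For large $n$ the mean is therefore at least $\rho_0-y$, and

$$\mathbb P(\|Z_\theta\|_\infty\le\rho_0-2y)\le2e^{-2d^2\ell}\to0 .$$

By (3), $\rho\le\rho_0-2y$ for large $n$. ∎

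### C.2 The alternatives

Let $\tau=1-2\eta$, $\omega(t)=\min\{1,t/\eta,(1-t)/\eta\}$ and $\psi_k(t)=\tau\,\omega(t)\,e(kt/\tau)/(2\pi ik)$. Define

$$G_\theta(t)=\prod_jt_j+\tau^dZ_\theta(t/\tau)\prod_j\omega(t_j),\qquad u_\theta(t)=\sum_k\theta_k\prod_j\psi'_{k_j}(t_j).$$

Put $\epsilon=r/\lambda\to0$ and $\Theta=\{\theta:\|u_\theta\|_\infty\le\epsilon\}$. For large $n$ and $\theta\in\Theta$, $G_\theta$ is a distribution function with density $1+u_\theta$. Drawing $\Phi\sim G_\theta$ independently of $X$ gives a law in $\mathcal P_0(r)$. Since $\omega=1$ on an interval of length $\tau$,

$$\|G_\theta-G_{\theta'}\|_\infty\ge\tau^d\|Z_{\theta-\theta'}\|_\infty\qquad\text{for all }\theta,\theta'.\tag{5}$$

The $\psi_k'$ are uniformly bounded. So $\|u_\theta\|_\infty\le\sigma\langle\theta,P\theta\rangle^{1/2}$, where

$$\sigma^2=C\sum_kP_k^{-1}\le C'\lambda^de^{2\lambda-2\ell}/n=C'r^2\lambda^de^{-2\ell}.$$

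Also, $u_\theta$ is a sum of $2^d$ trigonometric polynomials in $t/\tau$ of degree at most $e^\lambda$, each multiplied by a bounded function. Under $\gamma_P$ each has variance $O(\sigma^2)$. The grid bound gives $\|u_\theta\|_\infty=O_P(\sigma\sqrt\lambda)=o_P(\epsilon)$, so $\gamma_P(\Theta/2)\to1$. We give $\theta$ the prior $\gamma_P(\cdot\mid\Theta)$.

### C.3 The information in $K$ visits

For a box $I$, define $b_I$ so that $\langle b_I,\theta\rangle$ is the average of $u_\theta$ over $I$. Then $|b_I|^2\le D:=C|\mathcal K|=O(\sqrt n)$.

Put $\zeta^2=\eta^{-1}\sum_{|k|>e^\ell}(2\pi k)^{-2}\to0$. For $0\le s<t\le1$, write

$$\psi_k(t)-\psi_k(s)=\omega(t)\,\tau\!\int_{s/\tau}^{t/\tau}\!e(ky)\,dy+\{\omega(t)-\omega(s)\}\frac{\tau e(ks/\tau)}{2\pi ik}.$$

Full periods drop out of the integral, so Bessel's inequality bounds the $\ell^2$ norm of the first term by $\sqrt{t-s}$. Moreover $|\omega(t)-\omega(s)|^2\le(t-s)/\eta$, and $\omega(0)=\omega(1)=0$. Thus

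$$\frac1{t-s}\sum_{|k|>e^\ell}|\psi_k(t)-\psi_k(s)|^2\le\begin{cases}\zeta^2&\text{if }s=0\text{ or }t=1,\\(1+\zeta)^2&\text{always.}\end{cases}$$

Let $I_i$ be the box in which the score of patient $i$ is finally known to lie. Let $o\in\{0,\dots,K\}^d$ count that patient's negative examinations for each event. If $o_j\in\{0,K\}$, side $j$ of the box touches $0$ or $1$. Let $J(o)$ be the product over $j$ of $\zeta^2$ for such coordinates and $(1+\zeta)^2$ for the others. Multiplying the bounds for the sides gives

$$\operatorname{vol}(I_i)\,|b_{I_i}|^2\le J(o),\qquad\sum_oJ(o)=\{(K-1)(1+\zeta)^2+2\zeta^2\}^d=(1+o(1))\kappa .$$

Fix $\theta\in\Theta$. At any stage of the study, let $I$ be the current box of patient $i$, and let $\mathcal O$ be the set of count vectors compatible with that patient's results so far. Put

$$U_i=\min\Big\{D,\ \frac{1+\epsilon}{G_\theta(I)}\sum_{o\in\mathcal O}J(o)\Big\},$$

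where $G_\theta(I)$ is the probability of $I$. Given the history, the score has law $G_\theta$ conditioned on $I$. An examination splits both $I$ and $\mathcal O$ in two, so $U_i$ is a supermartingale. It starts at a value $U_i^0\le(1+o(1))\kappa$ and ends at a value of at least $|b_{I_i}|^2$.

A supermartingale in $[0,D]$ started at $U^0$ has a martingale part of variance at most $2DU^0$. To see this, note that one step from $U$ to $U'$ contributes at most $\mathbb EU'^2-\mathbb EU^2+2D\,\mathbb E(U-U')$, and sum over steps.

Each examination changes only one $U_i$, so the martingale parts are orthogonal. Their sum has variance $O(DB)=o(B^2)$. By Chebyshev's inequality, uniformly in $\theta\in\Theta$,

$$\sum_i|b_{I_i}|^2\le(1+\delta/2)B\quad\text{with probability tending to one.}\tag{6}$$

### C.4 The posterior

Given the covariates and the randomization, the scores that produce the observed record form the set $I_1\times\dots\times I_n$. The likelihood is therefore proportional to $\prod_i(1+\langle b_{I_i},\theta\rangle)$.

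Let $\varphi(y)=\log(1+y)$ on $[-\epsilon,\epsilon]$, continued by its tangent lines. On the whole parameter space define

$$\mu(d\theta)\propto\exp\Big\{\sum_i\varphi(\langle b_{I_i},\theta\rangle)\Big\}\gamma_P(d\theta),\qquad H=P+(1-\epsilon)^{-2}\sum_ib_{I_i}b_{I_i}^\top .$$

The posterior is $\mu(\cdot\mid\Theta)$, and the pair $(\mu,H)$ satisfies the convexity hypothesis of Proposition 1. By (6), $\operatorname{tr}H\le(1+2\delta)B$ with probability tending to one. The posterior mass of $\Theta/2$ has mean tending to one, so $\mu(\Theta/2)\ge\mu(\Theta)/2$ with probability tending to one. We work on these two events.

We claim that $\mu(\Theta)\ge1/2$. Let $\mathsf N$ be the standard normal distribution function and $\mathcal E=\{\langle\theta,P\theta\rangle\le1\}$. Since $\mu$ has a log-concave density with respect to $\gamma_P$, the isoperimetric inequality of Bakry and Ledoux (1996) gives

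$$\mu(\mathcal B+\mathcal E)\ge\mathsf N\big(\mathsf N^{-1}(\mu(\mathcal B))+1\big)\quad\text{for all Borel sets }\mathcal B .$$

For large $n$ we have $\sigma\le\epsilon/2$, so $\Theta/2+\mathcal E\subset\Theta$. Writing $\mu(\Theta/2)=\mathsf N(a)$, we obtain $\mathsf N(a+1)\le\mu(\Theta)\le2\mathsf N(a)$. The ratio $\mathsf N(a+1)/\mathsf N(a)$ decreases in $a$ and exceeds $2$ at $a=-1$. So $a>-1$, and the claim follows.

Now let $\mathcal A=\{\theta:\|\hat G-G_\theta\|_\infty\le\tau^d\rho\}$. This set is closed and convex. By (5), its diameter in the norm $\|Z_\theta\|_\infty$ is at most $2\rho$.

That norm is preserved by the translations $\theta_k\mapsto e(k\cdot s)\theta_k$. Averaging the quadratic form of $H$ over $s$ removes every monomial $\theta_k\theta_{k'}$ with $k'\ne-k$. So $\bar H$ is diagonal, has the same trace as $H$, and dominates $P$. Proposition 1 and Lemma 2 give

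$$\mu(\mathcal A\mid\Theta)\le2\mu(\mathcal A)\le2\gamma_{\bar H}(\|Z_\theta\|_\infty\le\rho)\to0 .$$

The prior average of $\mathbb P_\theta(\|\hat G-G_\theta\|_\infty\le\tau^d\rho)$ therefore tends to zero, and so does its infimum over $\Theta$.

Finally, $\int_Qw^{1/3}\to d^{1/3}A$ as $m\to\infty$. Choosing $\delta$ and $\eta$ small, and then $m$ large, makes $\tau^d\rho\ge(1-\varepsilon)R_n$. ∎

## D Proof of Theorem 2

All bounds below are uniform over $\mathcal P(r)$.

**Moments.** The density of $\tau\Phi$ is at most $\Gamma=(1+r)\tau^{-d}$. Each of the $\kappa$ boxes has a uniform centre, independent of $h$ and $\Phi$. Integrating over the centre, and using Parseval's identity for the second moment, gives

$$\mathbb E\xi_k=D_k\,\mathbb E\,e(-k\cdot\tau\Phi),\qquad\mathbb E\Big|\sum_ka_k\xi_k\Big|^2\le\Gamma\sum_k|a_k|^2D_k\tag{7}$$

for finitely supported $(a_k)$.

**Bias.** The function (1) has bounded variation in $\phi$, uniformly in $t$. The multiplier $\chi(2^{-l}\cdot)$ acts by convolution with a kernel of integral one and first absolute moment $O(2^{-l})$. Hence the piece of (1) selected by $\beta_l$ has $L^1$ norm $O(2^{-l})$. The density of $\tau\Phi$ is within $r\tau^{-d}$ of the uniform density on $[0,\tau]^d$. So

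$$\|\mathbb E\hat G-G\|_\infty\le Cr\sum_{l_1+\dots+l_d>\log_2(e^\lambda/\lambda)}2^{-l_1-\dots-l_d}\le C'r\lambda^de^{-\lambda}=\frac{C'\lambda^d}{\sqrt n}=o(R_n).$$

**The factors $D_k$.** Let $\mathcal H=\{k:\prod_j\langle k_j\rangle\le2^de^\lambda/\lambda\}$, which contains the support of $M_k$. Put $z(k)=(\lambda^{-1}\log\langle k_j\rangle)_j$.

For large $n$ and $k\in\mathcal H$, the cube $z(k)+[0,1/\lambda]^d$ lies in $\Delta$. On it, $p$ is bounded below and $1/(eK)\le\langle k_j\rangle h_j\le1/2$. Thus

$$D_k\ge c\,\lambda^{-d}\prod_j\langle k_j\rangle^{-1}.\tag{8}$$

When no $k_j$ is zero, the substitution $y_j=|k_j|h_j$ gives

$$D_k=\frac\kappa{\lambda^d\prod_j|k_j|}\int_{(0,\infty)^d}p\Big(z(k)-\frac{\log(Ky)}\lambda\Big)\prod_j\operatorname{sinc}^2(y_j)\,dy,$$

with the logarithm taken coordinatewise. Since $\int_0^\infty\operatorname{sinc}^2=1/2$,

$$D_k\sim\frac{\kappa\,p(z(k))}{\lambda^d\prod_j2|k_j|}\tag{9}$$

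uniformly for $z(k)$ in a compact subset of the interior of some $\Delta_b$.

**Decomposition.** Let $X_b(t)$ be the sum of $M_kf_k(t)(\bar\xi_k-\mathbb E\xi_k)/D_k$ over those $k$ with $z(k)\in\Delta_b$. Put $Y_b=\sum_{b'\le b}q_{b'}^{-2/3}X_{b'}$ and $q_{m+1}=0$. The random error is

$$\sum_bX_b=\sum_b\big(q_b^{2/3}-q_{b+1}^{2/3}\big)Y_b,\tag{10}$$

and the coefficients on the right are nonnegative.

In one variable, $f_0(t)$ is $t$ plus a constant. For $k\ne0$, $f_k(t)$ is $e(kt)/(2\pi ik)$ plus a constant of size $O(k^{-2})$. Replace the $t_j$ in $f_0(t_j)$ by a free variable in $[0,1]$. Since $Y_b$ is affine in each such variable, $\|Y_b\|_\infty$ is at most the largest norm of $2^d$ real trigonometric polynomials of degree at most $e^{\lambda b/m}$. The next two bounds hold for each of them at every point.

**Variance.** By (7),

$$n\operatorname{Var}Y_b(t)\le\Gamma\sum_{b'\le b}q_{b'}^{-4/3}\sum_{k\in\mathcal H,\ z(k)\in\Delta_{b'}}\frac{|f_k(t)|^2}{D_k}.$$

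By (8), every term of the inner sum is $O(\lambda^d/\prod_j\langle k_j\rangle)$. Where (9) applies, the term is asymptotic to $\lambda^d/\{\pi^{2d}\kappa\,p(z(k))\prod_j2|k_j|\}$. The measure with mass $\lambda^{-d}\prod_j(2\langle k_j\rangle)^{-1}$ at each $z(k)$ converges weakly to Lebesgue measure on $[0,1]^d$. The inner sum is therefore at most

$$(1+o(1))\frac{\lambda^{2d}}{\pi^{2d}\kappa}\int_{\Delta_{b'}}\frac1p .$$

Because $q$ is nonincreasing, (2) gives

$$\sum_b\operatorname{vol}(\Delta_b)\,q_b^{-1/3}\le A,\qquad\sum_{b'\le b}\frac{\operatorname{vol}(\Delta_{b'})}{q_{b'}}\le\frac bm .$$

The first inequality says that $1/p\le Aq_b^{1/3}$ on $\Delta_b$. The second then yields

$$\operatorname{Var}Y_b(t)\le(1+o(1))\frac bm\,\sigma^2,\qquad\sigma^2:=\frac{\Gamma A\lambda^{2d}}{\pi^{2d}\kappa n}.\tag{11}$$

**Size of the summands.** $Y_b(t)$ is an average of $n$ independent centred terms. By (8), and because $\prod_jh_j\ge K^{-d}e^{-\lambda}$, each term before centring has modulus at most

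$$C\lambda^d\sum_{k\in\mathcal H}\prod_j|\operatorname{sinc}(k_jh_j)|\le C'\lambda^d\Big(\frac{e^\lambda}\lambda\Big)^{3/4}\prod_j\sum_{k\in\mathbb Z}\frac{|\operatorname{sinc}(kh_j)|}{\langle k\rangle^{3/4}}\le C''\lambda^{d-3/4}e^\lambda .$$

Here each sum over $\mathbb Z$ is $O(h_j^{-1/4})$.

**Conclusion.** Since $e^\lambda=O(\sqrt n)$, the last bound multiplied by $\sigma\sqrt\lambda/n$ is $o(\sigma^2)$. For fixed $\eta>0$, Bernstein's inequality for sums and (11) therefore give

$$\mathbb P\Big(|Y_b(t)|>(1+\eta)\sqrt{2d\lambda}\,\sigma\,\frac bm\Big)\le\exp\Big\{-(1+\eta)^2\frac{d\lambda b}m+o(\lambda)\Big\}.$$

The grid bound requires only $\exp\{d\lambda b/m+o(\lambda)\}$ points. A union bound and (10) show that, with probability tending to one,

$$\|\hat G-\mathbb E\hat G\|_\infty\le(1+2\eta)\sqrt{2d\lambda}\,\sigma\cdot\frac1m\sum_bq_b^{2/3}.$$

The last factor tends to $A$ as $m\to\infty$, and $\sqrt{2d\lambda}\,\sigma A=\sqrt\Gamma\,R_n$. Take $m$ large, $\tau$ close to $1$ and $\eta$ small. ∎

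## E Proof of Theorem 3

For those $n$ with $\sqrt{1+r}\le1+\varepsilon/2$, Theorem 2 suffices. We may thus assume that $r$ is bounded away from zero, so that $\lambda=\frac12\log n+O(1)$. Fix a small $a>0$ and put $\delta_n=n^{-1/2}\log^2n$.

Apply Algorithm 1 to $\lceil an\rceil$ patients. Choose a continuous distribution function $\tilde G$ on $[0,1]$ whose distance to the output is within $\delta_n$ of the smallest possible. By Theorem 2, $\|\tilde G-G\|_\infty\le3\delta_n$ with probability tending to one. Condition on first-stage data for which this holds.

For the remaining patients use the score $\Phi'=(1-a)\tilde G(\Phi)+a\Phi$. This transformation is an increasing bijection of $[0,1]$, so it preserves supremum distances between distribution functions. The density of $\Phi'$ is at most $r'=(1+r)/a$. An interval of length $h$ contains $\Phi'$ with probability at most $h/(1-a)+6\delta_n$.

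Run Algorithm 1 for $\Phi'$ with $r'$ in place of $r$. This changes $\lambda$ by $O(1)$. An arc of length $h$ contains $\tau\Phi'$ with probability at most $h\Gamma(h)$, where

$$\Gamma(h)=\min\Big\{\frac{r'}\tau,\ \frac1{\tau(1-a)}+\frac{12\delta_n}h\Big\}.$$

In (7) we may therefore replace $\Gamma D_k$ by $\kappa\,\mathbb E[\Gamma(h)\,h\operatorname{sinc}^2(kh)]$, which is $O(D_k)$ for every $k$.

Where (9) applies, $|k|\le n^{1/2-c}$ for some $c>0$. After the substitution $y=|k|h$, we have $\delta_n/h\to0$ for each fixed $y$. By dominated convergence, the replacement is at most $(1+o(1))D_k/\{\tau(1-a)\}$ for these $k$.

Thus (11) holds with $\Gamma=1/\{\tau(1-a)\}$ and sample size $n-\lceil an\rceil$. The bounds on the bias and the summands change only by constants. The rest of Appendix D applies, and we take $a$ small. ∎

## F Proof of Corollary 1

(i) Put $\hat t_\alpha=\hat F_1(\hat L_{1-\alpha}(X),X)$. In $\mathcal P_0(r)$ we have $\mathrm{err}=\sup_\alpha|G(\hat t_\alpha)-\alpha|$. Define $\hat G(t)$ as the supremum of the rational $\alpha\in(0,1)$ with $\hat t_\alpha\le t$, or as $0$ if there are none.

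If $\hat t_\alpha\le t$, then $\alpha\le G(t)+\mathrm{err}$. If $0<\alpha<G(t)-\mathrm{err}$, then $\hat t_\alpha<t$. Hence $\|\hat G-G\|_\infty\le\mathrm{err}$. The new covariate acts as external randomness, so Theorem 1 applies.

(ii) Take $\hat G$ from Theorem 3. Let $\hat t_\alpha=\inf\{t\in[0,1]:\hat G(t)\ge\alpha\}$, or $1$ if this set is empty. Since $G$ is continuous, $|G(\hat t_\alpha)-\alpha|\le\|\hat G-G\|_\infty$ for every $\alpha$.

Set $\hat L_{1-\alpha}(x)=\hat F_1(\cdot,x)^{-1}(\hat t_\alpha)$. Its coverage given the data is $1-G(\hat t_\alpha)$. In $\mathcal P_0(r)$ this is also its coverage given the data and $X$. ∎
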